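# A Tale of Two Powers: A Short Nonconvex Analysis of Adaptive Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Wang, Wu and Li showed that adaptive smoothness controls the nonconvex convergence of every adaptive optimizer with a well-structured preconditioner set. The hard part of their proof is that preconditioners need not commute, so the usual logarithmic potential telescopes only up to error terms. We show that the potential $x^p-x^{-p}$ telescopes with no error term. Together with a pathwise bound on the preconditioner, this gives a short, self-contained proof of their theorem in its general stochastic form, with the same constants. The proof also removes the explicit $\log d$ factors from their rates. Its only outside ingredients are Euler's beta integral and the order properties of the matrix square root and inverse.

## 1 Introduction

AdaGrad, RMSProp and one-sided Shampoo all divide the gradient by the square root of a structured second-moment estimate. They are instances of one meta-algorithm, parameterized by a set $\mathcal H$ of admissible preconditioners (Gupta et al., 2017; Xie et al., 2025b). The main theorem of Xie et al. (2026) gives its convergence rate on nonconvex losses: $\tilde O(T^{-1/2})$ with exact gradients and $\tilde O(T^{-1/4})$ with noise. This is their Theorem C.2, whose noiseless case is their Theorem 3.1. We follow the numbering of their arXiv version.

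For diagonal preconditioners, the squared step lengths are summed by telescoping a logarithm in each coordinate. For general $\mathcal H$, Xie et al. (2026) keep the logarithm and pay for noncommutativity with two dimension-dependent error terms, which must then be summed and balanced. This raises a first question.

> **Q1.** *Is there a potential that telescopes even when the preconditioners do not commute?*

We show that $x^p-x^{-p}$ is such a potential for every $p\in(0,1)$. For small $p$ it grows slowly enough to replace the logarithm.

The other long part of the original proof bounds the expected trace of the preconditioner. It removes past stochastic gradients one at a time, applying Jensen's inequality at each stage.

> **Q2.** *Can the size of the preconditioner be controlled without this recursion?*

Under the same noise assumption, the preconditioner lies below an explicit matrix built from the true gradients. The trace of that matrix can be bounded directly on every sample path.

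Our contributions are as follows.

- We prove a matrix inequality with no remainder and no dependence on the dimension (Lemma 3.5). It reduces the bound on the step lengths to a telescoping sum (Lemma 3.4).
- We give a short proof of the full theorem, for every well-structured $\mathcal H$ and every decay factor (Theorem 3.2). The whole argument is in Appendices A, B and C.1, and it assumes no lemma from earlier analyses.
- We obtain the rates for the cumulative and EMA variants without their $\log d$ factors (Corollary 3.3).

The separate results of Xie et al. (2026) on acceleration and normalized steepest descent are outside our scope.

### 1.1 Notations

We write $\mathcal S^d$ for the real symmetric $d\times d$ matrices, $\mathcal S^d_+$ for the positive semidefinite ones, and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. For $H\succeq0$ and $\mathcal H\subseteq\mathcal S^d_+$, put

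$$\|x\|_H=\sqrt{x^\top Hx},\qquad \|x\|_{\mathcal H}=\sup_{H\in\mathcal H,\ \operatorname{Tr}H\le1}\|x\|_H .$$

The dual of $\|\cdot\|_{\mathcal H}$ is $\|\cdot\|_{\mathcal H,*}$. The loss $f:\mathbb R^d\to\mathbb R$ is differentiable, and $\Delta_0=f(x_0)-\inf f$ is finite. Sums over $t$ run from $0$ to $T-1$. As in Xie et al. (2026), $\tilde O$ hides logarithms of problem parameters other than $d$.

## 2 From Diagonal to Well-Structured Preconditioners

We first explain the choice of potential, and then give the definitions.

### 2.1 The logarithm and its replacement

The diagonal analysis rests on the scalar inequality $(x-y)/x\le\log x-\log y$. For matrices $0\prec Y\preceq X$, the quantity to be bounded is $X^{-1/2}(X-Y)X^{-1/2}$.

Write $X^{-1/2}$ as an integral of resolvents and apply Cauchy–Schwarz with a weight $w>0$. As Appendix B shows, this gives the upper bound

$$\frac1{\pi^2}\int_0^\infty\frac{dz}{z\,w(z)}\ \cdot\ \int_0^\infty w(z)\big[(Y+zI)^{-1}-(X+zI)^{-1}\big]\,dz .$$

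For $w\equiv1$ the second integral is $\log X-\log Y$, but the first diverges at both ends. Xie et al. (2026) therefore cut off the two ends and estimate them separately, which produces their error terms.

We take $w(z)=z^p+z^{-p}$. Both integrals then converge and can be evaluated exactly. The second is a multiple of $\varphi_p(X)-\varphi_p(Y)$, where

$$\varphi_p(x)=x^p-x^{-p}.$$

### 2.2 Preconditioner sets and adaptive smoothness

The next two definitions are due to Xie et al. (2025b).

**Definition 2.1.** A set $\mathcal H$ is *well-structured* if $\mathcal H=\mathcal K\cap\mathcal S_+^d$, where $\mathcal K$ is a linear space of $d\times d$ matrices that contains $I$ and is closed under products.

**Definition 2.2.** The *adaptive smoothness* $\Lambda=\Lambda_{\mathcal H}(f)$ is the least trace of a matrix $H\in\mathcal H$ such that

$$\langle\nabla f(x)-\nabla f(y),v\rangle\le\|x-y\|_H\,\|v\|_H\qquad\text{for all }x,y,v. \tag{1}$$

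For twice differentiable $f$, condition (1) says that $-H\preceq\nabla^2f\preceq H$ everywhere. We assume $\Lambda<\infty$ and fix a minimizer $H_*$.

Let $\mathcal L=\mathcal K\cap\mathcal S^d$, and let $\Pi:\mathcal S^d\to\mathcal L$ be the orthogonal projection. Thus $\Pi(I)=I$, and $\langle\Pi(M),A\rangle=\langle M,A\rangle$ for $A\in\mathcal L$. The following facts are known (Xie et al., 2025b, 2026). Appendix A proves them directly.

**Lemma 2.3.** *Let $\mathcal H$ be well-structured.*

*(a) If $A,B\in\mathcal L$, then $ABA\in\mathcal L$, and $\psi(A)\in\mathcal L$ for every real function $\psi$ on the spectrum of $A$.*

*(b) The map $\Pi$ preserves the order $\preceq$. In particular, $P(M):=\Pi(M)^{1/2}$ is defined and lies in $\mathcal H$ for all $M\succeq0$.*

*(c) For $M\succeq0$, the function $\langle M,H^{-1}\rangle+\operatorname{Tr}H$ has a minimizer over positive definite $H\in\mathcal H$ exactly when $P(M)\succ0$. The minimizer is then $P(M)$.*

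*(d) For every positive definite $U\in\mathcal H$ and every $g$, we have $\|g\|_{\mathcal H,*}^2\le\operatorname{Tr}(U)\,\|g\|_{U^{-1}}^2$.*

## 3 A Short Analysis in the Nonconvex Setting

### 3.1 The algorithm and the noise model

Fix $\epsilon\ge0$, $\beta\in(0,1]$, $\eta>0$ and $x_0$, and set $M_{-1}=0$. Given a stochastic gradient $g_t$ at $x_t$, the *weighted* algorithm computes

$$\begin{aligned}
M_t&=\beta M_{t-1}+g_tg_t^\top,\\
V_t&=\operatorname*{arg\,min}_{H\in\mathcal H}\ \langle M_t+\epsilon I,H^{-1}\rangle+\operatorname{Tr}H,\\
x_{t+1}&=x_t-\eta V_t^{-1}g_t.
\end{aligned}\tag{2}$$

The *cumulative* variant is the case $\beta=1$. The *EMA* variant uses $(1-\beta)g_tg_t^\top$ in place of $g_tg_t^\top$.

By Lemma 2.3(c), $V_t^2=\Pi(M_t)+\epsilon I$, and accordingly we set $V_{-1}=\sqrt\epsilon\,I$. When $\epsilon=0$, we understand that the algorithm is well defined, which means $V_t\succ0$ for $t\ge0$.

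Write $\bar g_t=\nabla f(x_t)$, and let $\mathbb E_t$ denote expectation given $g_0,\dots,g_{t-1}$. The noise condition is Assumption C.1 of Xie et al. (2026), which we need only along the trajectory.

**Assumption 3.1.** There is a fixed matrix $\Sigma\succeq0$ such that, almost surely for every $t$,

$$\mathbb E_t\,g_t=\bar g_t,\qquad -\Sigma\preceq\bar g_t\bar g_t^\top-g_tg_t^\top\preceq\Sigma .$$

### 3.2 Convergence rate

The theorem is stated in terms of

$$b=\sum_{i=0}^{T-1}\beta^{i/2},\qquad \rho=\sqrt{2\|\Sigma\|_{\rm op}},\qquad N=P\Big(\Big(\sum_{i=0}^{T-1}\beta^i\Big)\Sigma+\epsilon I\Big),$$

and the random matrix

$$S_T=\sum_tV_t^{-1}(V_t^2-\beta V_{t-1}^2)V_t^{-1}.$$

**Theorem 3.2.** *Let $\mathcal H$ be well-structured and let Assumption 3.1 hold. For all $\epsilon\ge0$, $\beta\in(0,1]$, $\eta>0$ and $T\ge1$, the iterates of (2) satisfy*

$$\mathbb E\,\frac1T\sum_t\|\nabla f(x_t)\|_{\mathcal H,*}\le\frac{\sqrt b}{T}\,\xi+\sqrt{\frac{\operatorname{Tr}N}{T}}\,\sqrt\xi,
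\qquad \xi=\frac{2\Delta_0}\eta+(\eta\Lambda+\rho d)\,\|\mathbb ES_T\|_{\rm op}. \tag{3}$$

*For $\epsilon>0$, put*

$$\kappa=1+\frac T\epsilon\Big(\|\Sigma\|_{\rm op}+\big(\|\nabla f(x_0)\|_2+T\eta\Lambda\big)^2\Big),\qquad \ell=2+\log\kappa .$$

*Then, almost surely,*

$$\|S_T\|_{\rm op}\le\ell\Big(\frac{1-\beta}\beta T+\ell\Big). \tag{4}$$

*If the matrices in $\mathcal H$ commute, then also $\|S_T\|_{\rm op}\le(1-\beta)T+\log\kappa$. The same bounds therefore hold for $\|\mathbb ES_T\|_{\rm op}$.*

Inequality (3) is exactly the inequality in Theorem C.2 of Xie et al. (2026). For $\Sigma=0$ we have $\rho=0$ and $\operatorname{Tr}N=d\sqrt\epsilon$, which gives their Theorem 3.1.

Their general bound on $S_T$ is $\tilde O\big(\log d\,[(1-\beta)T/\beta+\log d]\big)$. Like (4), it involves $\log(1/\epsilon)$ and so concerns $\epsilon>0$. Since $\ell=\tilde O(1)$, the bound (4) implies theirs and removes both occurrences of $\log d$. The dependence on $d$ through $\rho d$ and $\operatorname{Tr}N$ is unchanged.

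The same improvement carries over to their Theorems 3.2, C.7 and C.8.

**Corollary 3.3.** *Let $\epsilon>0$, and let $G_T$ denote the left side of (3).*

*(i) For the cumulative variant,*

$$G_T\le\frac\xi{\sqrt T}+\frac{\sqrt{\xi\operatorname{Tr}P(\Sigma+\epsilon I/T)}}{T^{1/4}},\qquad \xi\le\frac{2\Delta_0}\eta+(\eta\Lambda+\rho d)\,\ell^2 .$$

*The choice $\eta=\sqrt{\Delta_0/\Lambda}$ gives $\xi=\tilde O(\sqrt{\Delta_0\Lambda}+\rho d)$.*

*(ii) For the EMA variant with $\beta<1$,*

$$G_T\le\frac{\sqrt2\,\zeta}{\sqrt T}+\frac{\sqrt{\zeta\operatorname{Tr}P(\Sigma+\epsilon I)}}{T^{1/4}},\qquad
\zeta=\frac{2\Delta_0}{\eta\sqrt T}+\frac{\eta\Lambda+\rho d\sqrt{1-\beta}}{\sqrt T}\Big(\frac T\beta+\frac\ell{1-\beta}\Big)\ell .$$

*Here $\ell$ is evaluated with $\eta/\sqrt{1-\beta}$ and $\epsilon/(1-\beta)$ in place of $\eta$ and $\epsilon$. For $T\ge2$, the choices $\beta=1-1/T$ and $\eta=\sqrt{\Delta_0/(\Lambda T)}$ give $\zeta=\tilde O(\sqrt{\Delta_0\Lambda}+\rho d)$.*

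Both results are proved in Appendix C.

### 3.3 Technical contribution: a potential that telescopes

The bound (4) comes from a statement about arbitrary sequences of matrices.

**Lemma 3.4.** *Let $\beta\in(0,1]$, $\kappa\ge1$ and $A_{-1}=I$. Suppose that $I\preceq A_t\preceq\kappa I$ and $\beta A_{t-1}\preceq A_t$ for $0\le t<T$. Put*

$$S=\sum_tA_t^{-1/2}(A_t-\beta A_{t-1})A_t^{-1/2},\qquad \ell=2+\log\kappa .$$

*Then $\|S\|_{\rm op}\le\ell\big(\frac{1-\beta}\beta T+\ell\big)$. If the $A_t$ commute, then also $\|S\|_{\rm op}\le(1-\beta)T+\log\|A_{T-1}\|_{\rm op}$.*

It follows by summing the next inequality with $p=1/\ell$. Both lemmas are proved in Appendix B.

**Lemma 3.5.** *For $0\prec Y\preceq X$ and $0<p<1$,*

$$X^{-1/2}(X-Y)X^{-1/2}\preceq\frac{\varphi_p(X)-\varphi_p(Y)}{2p\sin\pi p}.$$

**Remark 3.6.** Lemma 3.4 also implies the bound for arbitrary vectors $g_t$ in Lemma 3.3 of Xie et al. (2026), which they reuse for acceleration. Take $A_t=V_t^2/\epsilon$ and $\kappa=\max_t\|A_t\|_{\rm op}$, so that $\kappa\le1+\sum_t\|g_t\|_2^2/\epsilon$. Put $a=\frac{1-\beta}\beta T+\log\|A_{T-1}\|_{\rm op}$. Since $A_{T-1}\succeq\beta^TA_t$, we have $\ell\le2+a$. Hence

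$$\|S_T\|_{\rm op}\le2\ell a+2\ell\le3\ell a+4,$$

which gives their estimate with $C_1=6$ and $C_2=4$.

## 4 Benefit of the New Argument

The table lists the parts of the original proof that are replaced.

| Task | Xie et al. (2026) | This paper |
|---|---|---|
| One-step matrix inequality | Operator concavity and the derivative of the matrix logarithm, reduction to rank one, and three ranges of integration (Lemmas 3.4, B.1) | One resolvent identity and one use of Cauchy–Schwarz |
| Summation over time | Accumulation of two trace errors, two data-dependent cutoffs, and a case distinction (Lemma 3.3) | A telescoping sum |
| Trace of the preconditioner | Concavity of $\operatorname{Tr}P$ and a recursion over conditional expectations (Lemmas A.6, C.5) | The pathwise inequality (10) |
| Passage to the dual norm | An exact duality formula that relies on earlier work (Lemma A.8) | Lemma 2.3(d), immediate from the definition |

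The factors of $\log d$ disappear for two reasons. Lemma 3.5 does not involve $d$. Also, when bounding the growth of the gradients, we measure steps in $\|\cdot\|_{H_*}$, where they have length at most $\eta\sqrt\Lambda$.

## 5 Related Work

**The original analysis.** The theorem is due to Xie et al. (2026), and theirs is the only earlier proof of it that we know. We keep several of their ideas:

- the resolvent integral for $X^{-1/2}$, followed by Cauchy–Schwarz;
- the surrogate preconditioner, called $W_t$ below;
- the splitting of $\operatorname{Tr}U=\langle U^{-1},U^2\rangle$ and the final Cauchy–Schwarz step;
- the use of a polynomial a priori bound on the gradients.

The square expanded in Step 2 of our proof is a compact form of their Lemma C.3. What we add is the potential $\varphi_p$ with Lemma 3.5, the pathwise upper bound $U_t$, and the dimension-free growth estimate.

**Scalar and diagonal methods.** Comparing the step size with a surrogate that is known before the gradient is drawn goes back to Ward et al. (2020), and was developed by Défossez et al. (2022). Xie et al. (2025a) analyze Adam under diagonal adaptive smoothness. The commuting case of Lemma 3.4 is the standard argument from this line of work.

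**Matrix preconditioners.** Xie et al. (2025b), An et al. (2025) and Kovalev (2025) treat structured preconditioners on convex problems. Gratton and Toint (2026) give a unified nonconvex theory under ordinary Lipschitz smoothness. They telescope the trace of the logarithm, which controls $\operatorname{Tr}S_T$, whereas (3) calls for the operator norm. Li et al. (2026) cover two-sided Shampoo with momentum under Euclidean smoothness, with a noise condition imposed only in expectation. Kovalev (2026) obtains dimension-independent guarantees for Leon, a different algorithm. These results do not contain Theorem 3.2.

## 6 Conclusion

The scalar telescoping argument extends to noncommuting preconditioners once the logarithm is replaced by $x^p-x^{-p}$. The nonconvex convergence theorem then follows from the descent inequality, one expanded square and one trace bound. Like the original proof, ours uses the almost sure bound in Assumption 3.1, and we do not address whether a covariance bound would suffice.

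## Appendix A. Auxiliary Facts

We use two classical results.

**Order properties** (Bhatia, 1997, Chapter V). If $0\preceq A\preceq B$, then $A^{1/2}\preceq B^{1/2}$. If moreover $A\succ0$, then $B^{-1}\preceq A^{-1}$.

**Euler's integral.** For $x>0$ and $0<q<1$,

$$\int_0^\infty\frac{z^{-q}}{x+z}\,dz=\frac{\pi}{\sin\pi q}\,x^{-q}. \tag{5}$$

**Proof of Lemma 2.3.**

(a) The matrix $ABA$ is symmetric and lies in $\mathcal K$. By interpolation on the spectrum, $\psi(A)$ is a polynomial in $A$.

(b) Let $M\succeq0$, and let $Q$ be the spectral projector of $\Pi(M)$ for its negative eigenvalues. By (a), $Q\in\mathcal L$. The sum of those eigenvalues is therefore $\langle\Pi(M),Q\rangle=\langle M,Q\rangle\ge0$, so there are none.

(c) Put $V=P(M)$. Since $H^{-1}\in\mathcal L$, the objective equals

$$\langle V^2,H^{-1}\rangle+\operatorname{Tr}H=2\operatorname{Tr}V+\|H^{-1/2}(V-H)\|_{\rm F}^2 .$$

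The last term vanishes only for $H=V$, and it tends to $0$ along $H=V+\delta I$ as $\delta\downarrow0$.

(d) For every $x$, we have $\langle g,x\rangle\le\|g\|_{U^{-1}}\|x\|_U\le\|g\|_{U^{-1}}\sqrt{\operatorname{Tr}U}\,\|x\|_{\mathcal H}$. ∎

## Appendix B. Proof of the Telescoping Bound

**Proof of Lemma 3.5.** Put $D=X-Y\succeq0$. For $z>0$, write

$$R_X=(X+zI)^{-1},\qquad R_Y=(Y+zI)^{-1},\qquad w(z)=z^p+z^{-p}.$$

Expanding the square and using $R_Y^{-1}=R_X^{-1}-D$ gives

$$0\preceq(R_Y-R_X)R_Y^{-1}(R_Y-R_X)=R_Y-R_X-R_XDR_X. \tag{6}$$

We need two scalar integrals:

$$\int_0^\infty\frac{dz}{z\,w(z)}=\frac\pi{2p},\qquad
\int_0^\infty w(z)\Big(\frac1{1+z}-\frac1{x+z}\Big)dz=\frac{\pi}{\sin\pi p}\,\varphi_p(x). \tag{7}$$

The first has antiderivative $p^{-1}\arctan z^p$. In the second, the $z^{-p}$ part is (5) with $q=p$. The $z^p$ part has integrand $z^{p-1}\big(\frac x{x+z}-\frac1{1+z}\big)$, so it is (5) with $q=1-p$. By the spectral theorem, the second identity applies to $X$ and to $Y$ separately.

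By (5) with $q=1/2$, we have $X^{-1/2}=\frac1\pi\int_0^\infty z^{-1/2}R_X\,dz$. For any vector $v$, the triangle inequality, Cauchy–Schwarz, (6) and (7) now give

$$\begin{aligned}
\|X^{-1/2}v\|_D^2
&\le\Big(\frac1\pi\int_0^\infty z^{-1/2}\,\|R_Xv\|_D\,dz\Big)^2\\
&\le\frac1{\pi^2}\int_0^\infty\frac{dz}{z\,w(z)}\cdot\int_0^\infty w(z)\,v^\top R_XDR_Xv\,dz\\
&\le\frac1{2\pi p}\int_0^\infty w(z)\,v^\top(R_Y-R_X)v\,dz
=\frac{v^\top\big(\varphi_p(X)-\varphi_p(Y)\big)v}{2p\sin\pi p}.
\end{aligned}$$

This is the claim. ∎

**Proof of Lemma 3.4.** Take $p=1/\ell\le1/2$, so that $\sin\pi p\ge2p$ and $\kappa^p\le e$. Concavity of $r\mapsto r^p$ gives $\beta^{-p}-1\le p(1-\beta)/\beta$. Hence, for $x\in[1,\kappa]$,

$$\varphi_p(x)\le4,\qquad \varphi_p(x)-\varphi_p(\beta x)=(\beta^{-p}-1)(\beta^px^p+x^{-p})\le4p\,\frac{1-\beta}\beta .$$

Apply Lemma 3.5 with $X=A_t$ and $Y=\beta A_{t-1}$, and sum over $t$. Since $\varphi_p(A_{-1})=0$ and $S\succeq0$,

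$$4p^2S\preceq\varphi_p(A_{T-1})+\sum_t\big[\varphi_p(A_{t-1})-\varphi_p(\beta A_{t-1})\big]\preceq\Big(4+4p\,\frac{1-\beta}\beta T\Big)I .$$

Dividing by $4p^2$ proves the first claim.

If the $A_t$ commute, diagonalize them simultaneously. In each coordinate, sum the inequality $1-\beta y/x\le(1-\beta)+\beta\log(x/y)$, which holds for all $x,y>0$. This gives $S\preceq(1-\beta)TI+\beta\log A_{T-1}$, and the second claim follows. ∎

## Appendix C. Proof of the Convergence Rates

### C.1 The weighted algorithm

**Proof of Theorem 3.2.** Write $u_t=V_t^{-1}g_t$, so that $x_{t+1}=x_t-\eta u_t$.

**Step 1: step lengths.** We have $V_t^2-\beta V_{t-1}^2=\Pi(g_tg_t^\top)+(1-\beta)\epsilon I\succeq0$. For $H\in\mathcal H$, Lemma 2.3(a) gives $V_t^{-1}HV_t^{-1}\in\mathcal H$. Therefore

$$\|u_t\|_H^2=\big\langle V_t^{-1}HV_t^{-1},\Pi(g_tg_t^\top)\big\rangle\le\big\langle H,\,V_t^{-1}(V_t^2-\beta V_{t-1}^2)V_t^{-1}\big\rangle\le\operatorname{Tr}H. \tag{8}$$

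Taking $H=I$ shows that $u_t$ and $x_t$ are bounded random variables. So are $\bar g_t$ and, by Assumption 3.1, $g_t$. This justifies the expectations below.

**Step 2: descent.** Let

$$W_t=P(\beta M_{t-1}+\bar g_t\bar g_t^\top+\Sigma+\epsilon I),$$

which is determined by $g_0,\dots,g_{t-1}$. Assumption 3.1 and Lemma 2.3(b) give

$$V_t^2\preceq W_t^2\preceq V_t^2+\rho^2I\preceq(V_t+\rho I)^2 .$$

Taking square roots, $0\preceq W_t-V_t\preceq\rho I$. Put $y_t=W_t^{-1}\bar g_t$. Expanding a square and using $V_tu_t=g_t$ and $W_ty_t=\bar g_t$, we get

$$0\le\|u_t+y_t\|_{W_t-V_t}^2\le\rho\|u_t\|_2^2+2\langle\bar g_t,u_t\rangle-2\langle y_t,g_t\rangle+\langle y_t,\bar g_t\rangle .$$

Under $\mathbb E_t$, the last two terms sum to $-\|\bar g_t\|_{W_t^{-1}}^2$. Integrating (1) along the step gives

$$2\langle\bar g_t,u_t\rangle\le\frac2\eta\big(f(x_t)-f(x_{t+1})\big)+\eta\|u_t\|_{H_*}^2 .$$

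Combine these two displays, sum over $t$, and apply the first inequality of (8) with $H=\eta H_*+\rho I$. This yields

$$\mathbb E\sum_t\|\bar g_t\|_{W_t^{-1}}^2\le\frac{2\Delta_0}\eta+\langle\eta H_*+\rho I,\ \mathbb ES_T\rangle\le\xi. \tag{9}$$

**Step 3: a pathwise upper bound.** Define $U_t\in\mathcal H$ by

$$U_t^2=N^2+\sum_{s=0}^t\beta^{t-s}\,\Pi(\bar g_s\bar g_s^\top).$$

Then

$$U_t\succeq W_t,\qquad U_t\succeq N,\qquad U_t\succeq\beta^{(t-s)/2}U_s\quad(s\le t),$$

because each relation holds for the squares. The first uses $g_sg_s^\top\preceq\bar g_s\bar g_s^\top+\Sigma$ for $s<t$, and the other two are read off from the definition.

Put $q_t=\|\bar g_t\|_{U_t^{-1}}^2$. The first relation and (9) give $\mathbb E\sum_tq_t\le\xi$. The second gives $\|N^{1/2}U_t^{-1/2}\|_{\rm op}\le1$, so $\langle U_t^{-1},N^2\rangle=\langle N,N^{1/2}U_t^{-1}N^{1/2}\rangle\le\operatorname{Tr}N$. Using the third as well,

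$$\operatorname{Tr}U_t=\langle U_t^{-1},N^2\rangle+\sum_{s=0}^t\beta^{t-s}\|\bar g_s\|_{U_t^{-1}}^2\le\operatorname{Tr}N+\sum_{s=0}^t\beta^{(t-s)/2}q_s. \tag{10}$$

Thus $\mathbb E\sum_t\operatorname{Tr}U_t\le T\operatorname{Tr}N+b\xi$. By Lemma 2.3(d) and Cauchy–Schwarz,

$$\mathbb E\sum_t\|\bar g_t\|_{\mathcal H,*}\le\mathbb E\sum_t\sqrt{q_t\operatorname{Tr}U_t}\le\sqrt{\xi\,(T\operatorname{Tr}N+b\xi)}\le\sqrt b\,\xi+\sqrt{T\xi\operatorname{Tr}N}.$$

Dividing by $T$ proves (3).

**Step 4: the bound on $S_T$.** Let $\epsilon>0$. By (1) and (8),

$$\|\bar g_{t+1}-\bar g_t\|_2\le\eta\,\|u_t\|_{H_*}\|H_*\|_{\rm op}^{1/2}\le\eta\Lambda .$$

Assumption 3.1 then gives $\|g_t\|_2^2\le\|\Sigma\|_{\rm op}+(\|\bar g_0\|_2+T\eta\Lambda)^2$ for $t<T$. Hence $0\preceq M_t\preceq(\kappa-1)\epsilon I$, and Lemma 2.3(b) gives $I\preceq V_t^2/\epsilon\preceq\kappa I$. Step 1 showed that $\beta V_{t-1}^2\preceq V_t^2$. Lemma 3.4 therefore applies to $A_t=V_t^2/\epsilon$, for which $S=S_T$, and gives both bounds on $\|S_T\|_{\rm op}$. ∎

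### C.2 The cumulative and EMA variants

**Proof of Corollary 3.3.** Linearity of $\Pi$ gives $P(cM)=\sqrt c\,P(M)$ for $c\ge0$.

(i) For $\beta=1$ we have $b=T$ and $N=\sqrt T\,P(\Sigma+\epsilon I/T)$. Substitute these into (3) and use (4).

(ii) By the same homogeneity, the EMA variant has the same iterates as (2) with parameters $\eta/\sqrt{1-\beta}$ and $\epsilon/(1-\beta)$. For these parameters,

$$b\le\frac2{1-\beta},\qquad \operatorname{Tr}N\le\frac{\operatorname{Tr}P(\Sigma+\epsilon I)}{\sqrt{1-\beta}},\qquad \xi\le\sqrt{(1-\beta)T}\;\zeta,$$

where the last inequality uses (4). Substituting into (3) gives the stated bound.

In both cases, the tuned rates follow by inserting the given values of $\eta$ and $\beta$. ∎
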